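\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\topic#1{\par\vspace{1ex}\noindent{\bf #1.}}
\def\qed{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\def\vt{{\boldsymbol t}}\def\vpi{{\boldsymbol\pi}}
\def\I{{\cal I}}\def\Ent{{\cal H}}\def\Ev{{\cal S}}
\def\Ga{\operatorname{Ga}}\def\Var{\operatorname{Var}}
\def\up{\overline}\def\low{\underline}\def\eps{\varepsilon}

\begin{document}

\title{\bf The Optimal Multiplier for Robust Credible Intervals of Mutual Information under the Imprecise Dirichlet Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Imprecise Dirichlet Model, one can approximate a robust credible interval for the mutual information by widening the range of posterior means by $\kappa$ times the largest posterior standard deviation. We determine how large $\kappa$ must be to guarantee credibility $1-\delta$ for every table of integer counts, whatever its size or sparsity. For fixed prior strength $s$ and $\delta\to0$, the least such $\kappa$ is asymptotic to $v(s)^{-1/2}\log\frac1\delta\log\log\frac1\delta$, where $v(s)$ is explicit and $v(1)=2\zeta(2)-3$. The lower bound comes from $2\times2$ tables with one rare cell. The upper bound is a dimension-free tail inequality, which fails if the standard deviation is not maximized over the priors. For the entropy, the least multiplier has order $\log\frac1\delta$.
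\end{abstract}

\section{Introduction}

Walley's Imprecise Dirichlet Model (IDM) \cite{Wal96} describes ignorance about the chances $\vpi$ of an i.i.d.\ process by all Dirichlet priors of a fixed strength $s$, indexed by their mean $\vt$. The mutual information $\I(\vpi)$ of a two-way table then has a range $[\low\mu,\up\mu]$ of posterior means, and posterior standard deviations $\sigma_\vt$ with maximum $\up\sigma$. A robust $(1-\delta)$-credible interval is one to which every posterior gives probability at least $1-\delta$. Hutter \cite[Sec.~8]{Hut03}, \cite{Hut09} proposed the approximation
\begin{equation}\label{J}
 J_\kappa:=[\,\low\mu-\kappa\up\sigma\,,\ \up\mu+\kappa\up\sigma\,],
\end{equation}
with $\kappa$ taken from the Gaussian distribution. As a further shortcut he suggested replacing $\up\sigma$ by the standard deviation at one fixed prior $\vt^*$. Zaffalon and Hutter \cite{ZH05} give credibility limits of this kind for the inference of trees. Hutter notes that the approximations are not conservative, and recommends true upper bounds where they can be had.

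We ask for the least multiplier $\kappa_\I(\delta)$ that makes (\ref{J}) conservative for all tables. Put $L:=\log\frac1\delta$. The Gaussian value is about $\sqrt{2L}$, and Chebyshev's inequality shows that $e^{L/2}$ suffices. We know of no better published bound valid for all tables. Our main result is that for every fixed $s>0$, as $\delta\to0$,
\[
 \kappa_\I(\delta)=(1+o(1))\,\frac{L\log L}{\sqrt{v(s)}},
\]
with $v(s)$ given in (\ref{v}). For $s=1$ the constant is $1/\sqrt{v(1)}=1.857\ldots$. Thus Chebyshev's multiplier can be reduced exponentially, but the Gaussian one must be more than squared. The reduction is owed to the set of priors. If each posterior is measured by its own standard deviation, Chebyshev's order is optimal. With a fixed $\vt^*$, no multiplier works for small $\delta$.

Moments of the posterior of $\I$ were computed in \cite{WW95,Hut01,HZ05}. Sharp tail bounds are known for linear functions of Dirichlet vectors \cite{MA17,BMNTV23}. The closest nonlinear results concern the sampling distribution of relative entropies. Bhatt and Pensia \cite{BP21} prove concentration around the mean on a scale set by the alphabet size and the smallest chance. Mourtada \cite{Mou25} shows that the loss of Laplace's estimator has a deviation term of order $L\log L/n$, caused by classes whose chance is underestimated. Our lower bound has a similar cause. In our upper bound, however, the scale is the actual standard deviation. This can be far smaller than the number of occupied cells suggests, because the joint and marginal entropies may nearly cancel.

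Section \ref{secSetup} fixes the notation. Section \ref{secLow} constructs the tables that give the lower bounds. Section \ref{secVar} shows which features of a table are controlled by its largest variance. From these we derive a tail bound of the right order in Section \ref{secTail}, and the sharp constant in Section \ref{secSharp}. Section \ref{secEnt} treats the entropy, and Section \ref{secConc} concludes.

\section{The Model and its Gamma Representation}\label{secSetup}

\topic{Problem setup}
Fix $s>0$. The letter $C$ denotes positive constants that depend only on $s$ and may change from line to line. A {\em table} has $d_1\ge2$ rows, $d_2\ge2$ columns, and an integer count $n_c\geq0$ in each cell $c=(i,j)$. The total count is $n$, and $N:=n+s$. For $\vt$ in the closed probability simplex $\Delta$ over the cells, the posterior $P_\vt$ is Dirichlet with parameters $a_c:=n_c+st_c$. A cell with $a_c=0$ has chance zero. Let $\mu_\vt$ and $\sigma_\vt^2$ be the posterior mean and variance of
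\[
 \I=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}}.
\]
Lower and upper bars denote minima and maxima over $\vt\in\Delta$. We define $\kappa_\I(\delta)$ as the infimum of all $\kappa$ such that $P_\vt[\I\notin J_\kappa]\le\delta$ for all tables of all sizes and all $\vt$.

\topic{Blocks}
A {\em block} $b$ is a cell $c$, a row $i$, a column $j$, or the whole table $o$. Rows and columns are called {\em lines}. For an array such as $n,a,t$ or $x$, the subscript $b$ denotes the sum over the block. Let $\eps_b=-1$ for lines and $\eps_b=+1$ otherwise. For a function $g$ on blocks and a cell $c=(i,j)$, put $[g]_c:=g_c-g_i-g_j+g_o$. We write
\[
 m_b:=n_b+1,\qquad \lambda_c:=[\log m]_c=\log\frac{m_cm_o}{m_im_j}.
\]

\topic{Gamma variables}
Let $\Ga(a)$ be the Gamma law of shape $a$ and scale 1, and let $G_c\sim\Ga(a_c)$ be independent. Then $\vpi=G/G_o$ has law $P_\vt$ and is independent of $G_o\sim\Ga(N)$. With $f(x):=x\log x$, define
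\[
 \Phi(G):=\sum_b\eps_bf(G_b)=G_o\I,\qquad Y:=\Phi(G)-\mu_\vt G_o=G_o(\I-\mu_\vt).
\]
Then $EY=0$ and $V_\vt:=EY^2=N(N+1)\sigma_\vt^2$. Put $V:=\max_\vt V_\vt$. The event
\[
 \Ev:=\{N+1\le G_o\le3(N+1)\}
\]
has probability at least $1/C$, since its probability is positive, continuous in $N\ge s$, and tends to $\frac12$. By independence, for $u\ge0$,
\begin{equation}\label{transfer}
 P_\vt[\,|\I-\mu_\vt|>u\up\sigma\,]\ \le\ C\,P[\,|Y|>u\sqrt V\mbox{ and }\Ev\,].
\end{equation}

\topic{Laguerre expansion}
The following facts are classical \cite[Ch.~22]{AS74}. The Laguerre polynomials $p_k^a:=L_k^{(a-1)}$ are an orthogonal basis for $X\sim\Ga(a)$. Their squared norms are $(a)_k/k!$, where $(a)_k:=a(a+1)\cdots(a+k-1)$, and
\[
 p_k^{a+a'}(x+x')=\sum_{l=0}^kp_l^a(x)p_{k-l}^{a'}(x'),\qquad
 E[X^zp_k^a(X)]=\frac{\Gamma(a+z)}{\Gamma(a)}\frac{(-z)_k}{k!}.
\]
Let $\psi=\Gamma'/\Gamma$. Differentiating the last identity at $z=1$ gives
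\begin{equation}\label{lag}
 f(X)=a\psi(a+1)+(1+\psi(a+1))(X-a)+\sum_{k\ge2}\gamma_k(a)p_k^a(X),
 \quad\gamma_k(a):=\frac{(k-2)!}{(a+1)_{k-1}}.
\end{equation}
Since $Ef(X)^2=a(a+1)[\psi(a+2)^2+\psi'(a+2)]$, the sum over $k\ge2$ has variance
\[
 w(a):=a\,[(a+1)\psi'(a+1)-1].
\]

\topic{The constant}
Let $\phi(x,a):=x\log\frac xa-x+a\ge0$. By (\ref{lag}), $\phi(X,e^z)$ has variance $w(a)+a(\psi(a+1)-z)^2$. We define
\begin{equation}\label{v}
 v_{k,z}:=\max_{k\le a\le k+s}\big\{w(a)+a(\psi(a+1)-z)^2\big\},\qquad
 v(s):=\inf_{k\in\mathbb N_0,\,z\in\mathbb R}v_{k,z}.
\end{equation}

\begin{lemma}[Value of the constant]\label{lemv}
We have $\frac s{2(s+1)}\le v(s)\le\frac12$. For $s=1$ the infimum is attained at $k=0$, $z=\psi(2)$, and $v(1)=w(1)=2\zeta(2)-3=0.2898\ldots$.
\end{lemma}

\topic{Proof}
Let $r(y):=\frac1y+\frac1{2y^2}+\frac1{6y^3}-\psi'(y)$. Then $r(y)-r(y+1)=1/(6y^3(y+1)^3)$ and $r(\infty)=0$, so $r$ is positive and decreasing. Also
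\[
 w(a)=\frac a{2(a+1)}+\frac a{6(a+1)^2}-a(a+1)r(a+1)<\frac12.
\]
The term $k=2$ in (\ref{lag}) gives $w(a)\ge\frac a{2(a+1)}$. Taking $a=k+s$ proves the lower bound on $v(s)$. Taking $z=\psi(k+1)$ and $k\to\infty$ proves the upper bound.

Let $s=1$. Then $v_{0,z}\ge w(1)$, and $v_{k,z}\ge w(k+1)\ge\frac13>w(1)$ for $k\ge1$. It remains to show that $a(\psi(2)-\psi(a+1))^2\le w(1)-w(a)$ on $[0,1]$. From $r(a+1)\ge r(2)$ and $r(2)<0.001$ we get
\[
 w(1)-w(a)\ge(1-a)\Big[\frac{7+5a}{24(1+a)^2}-0.003\Big].
\]
Next, $\psi(2)-\psi(a+1)=(1-a)h(a)$ with $h(a)=\sum_{l\ge1}\frac1{(l+a)(l+1)}$. The function $1/h$ is concave, being a harmonic mean of positive affine functions. Since $1/h(0)=1$ and $1/h(1)>\frac32$, we have $h(a)\le2/(2+a)$. So it suffices that
\[
 g(a):=\frac{7+5a}{24(1+a)^2}-\frac{4a(1-a)}{(2+a)^2}\ge0.003 .
\]
This holds because $g$ is convex on $[0,1]$, with $g(\frac12)>0.0159$ and $|g'(\frac12)|<0.014$. \qed

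\section{Lower Bounds from a Rare Cell}\label{secLow}

The Gaussian picture fails when a cell stays small while its row and column totals grow. Fix $d\ge2$, $k\in\mathbb N_0$ and $\theta>0$, and consider the $d\times d$ tables
\begin{equation}\label{table}
 n_{11}=k,\qquad n_{1j}=n_{i1}=M,\qquad n_{ij}=\lceil M^2/\theta\rceil\qquad(i,j\ge2).
\end{equation}

\begin{lemma}[Limit of the rare-cell tables]\label{lemLim}
For the tables (\ref{table}), $N\I=\phi(G_{11},\theta)+\rho$ with $\limsup_{M\to\infty}\max_\vt\|\rho\|_2\le(d+1)^2$. If $d=2$, this limit is zero.
\end{lemma}

\topic{Proof}
Let $\nu$ be the array (\ref{table}) without rounding and with $\nu_{11}=\theta$. It has rank one, so $[\log\nu]_c=0$ for all cells, and $\Phi(G)=\sum_b\eps_b\phi(G_b,\nu_b)$.

For every block except the cell $11$, $a_b\to\infty$ and $a_b-\nu_b$ stays bounded. The variables $Z_b:=(G_b-a_b)/\sqrt{a_b}$ have bounded moments of every order. Taylor's theorem gives $\phi(G_b,\nu_b)-\frac12Z_b^2\to0$ in probability. Since $\phi(x,\nu)\le(x-\nu)^2/\nu$, this also holds in $L^2$, uniformly in $\vt$. There are $(d+1)^2$ blocks, and $\|\frac12Z_b^2\|_2\to\sqrt3/2<1$.

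If a cell $c$ in $b$ has $a_c/a_b\to1$, then $Z_b-Z_c\to0$ in $L^4$. For $d=2$, row 1 therefore cancels cell $12$, and column 1 cancels cell $21$. Row 2 and column 2 cancel cell $22$ and $o$. Finally, $\|N\I-\Phi(G)\|_2=\|\Phi(G)\|_2/\sqrt{N+1}\to0$. \qed

\begin{theorem}[Lower bound on the multiplier]\label{thLow}
For fixed $s$, $k\in\mathbb N_0$ and $z\in\mathbb R$, as $\delta\to0$,
\[
 \kappa_\I(\delta)\ge L\log L/\sqrt{v_{k,z}}-O(L).
\]
This is forced already by $2\times2$ tables.
\end{theorem}

\topic{Proof}
Take $d=2$ and $\theta=e^z$. By Lemma \ref{lemLim}, $N\up\sigma\to\sqrt{v_{k,z}}$, and $N\up\mu$ tends to a finite limit $\mu^*$. For $t_{11}=1$, $N\I$ converges in law to $\phi(X,\theta)$ with $X\sim\Ga(k+s)$. Hence every valid $\kappa$ satisfies
\[
 P[\phi(X,\theta)>\mu^*+\kappa\sqrt{v_{k,z}}\,]\le\delta .
\]
But $P[X>u]$ is of order $u^{k+s-1}e^{-u}$, so it exceeds $\delta$ for some $u=L-O(\log L)$. The function $\phi(\cdot,\theta)$ increases beyond $\theta$, and $\phi(u,\theta)=L\log L-O(L)$. \qed

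\topic{Example}
Take $s=1$, $d=2$, $k=0$ and $\theta=e^{\psi(2)}\approx1.526$. Then $N\up\mu\to\theta$ and $N\up\sigma\to\sqrt{v(1)}\approx0.538$. For $\kappa=5$ the Gaussian approximation promises an error probability of $6\cdot10^{-7}$. Under $t_{11}=1$, the limiting variable leaves $J_5$ when a unit exponential exceeds about $6.34$. This has probability about $1.8\cdot10^{-3}$.

\begin{theorem}[The maximum over priors is needed]\label{thMax}
{\rm(i)} If $\delta$ is small enough and $P_\vt[|\I-\mu_\vt|>\kappa\sigma_\vt]\le\delta$ for all $2\times2$ tables and all $\vt$, then $\kappa\ge\delta^{-1/2}/C$.

{\rm(ii)} Let $\kappa,\epsilon>0$, and let $d$ be large enough. For every $\vt^*$ on the $d\times d$ cells there are a table and a $\vt$ with
\[
 P_\vt[\,\low\mu-\kappa\sigma_{\vt^*}\le\I\le\up\mu+\kappa\sigma_{\vt^*}]\ \le\ P[\Ga(s)\le s]+\epsilon .
\]
For $s=1$ the right side is $1-1/e+\epsilon$.
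\end{theorem}

\topic{Proof}
(i) Take $d=2$, $k=0$, $\theta=1$ and $a=st_{11}\le1$. For $X\sim\Ga(a)$, the variable $\phi(X,1)$ has mean at most 1 and variance at most $Ca$. It exceeds 2 when $X>4$, which has probability at least $a/C$. Choose $a=2C\delta$ and let $M\to\infty$. Lemma \ref{lemLim} forces $\kappa\sqrt{Ca}\ge1$.

(ii) Relabel the lines so that $t^*_{11}\le d^{-2}$, and take $k=0$. Let first $M\to\infty$ and then $\theta\to\infty$. By Lemma \ref{lemLim}, $(N\I-\theta)/\log\theta+G_{11}\to0$ in $L^2$, uniformly in $\vt$. In these units the lower endpoint tends to $-s-\kappa\sqrt{st^*_{11}}$. For $t_{11}=1$, the upper limit of the coverage is therefore at most $P[\Ga(s)\le s+\kappa\sqrt s/d]$. \qed

\section{What the Largest Variance Controls}\label{secVar}

\topic{Expansion of $Y$}
We expand $Y$ in the orthogonal products $\prod_cp_{k_c}^{a_c}(G_c)$, omitting cells with $a_c=0$. By (\ref{lag}) and the addition formula, the linear part is
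\[
 \sum_c\ell_c(G_c-a_c),\qquad \ell_c:=[\psi(a+1)]_c-\mu_\vt.
\]
A product of total degree $k\ge2$ has coefficient $\sum\eps_b\gamma_k(a_b)$, summed over the blocks that contain all cells with $k_c>0$. Put
\[
 \alpha_c:=\frac{a_c+1}{a_i+1},\qquad\beta_c:=\frac{a_c+1}{a_j+1}.
\]
Then $\gamma_k(a_i)\le\alpha_c\gamma_k(a_c)$ and $\gamma_k(a_j)\le\beta_c\gamma_k(a_c)$. Keeping only the terms in a single cell gives
\begin{equation}\label{one}
 V_\vt\ge a_c\ell_c^2+(1-\alpha_c-\beta_c)_+^2\,w(a_c).
\end{equation}
The degree-two parts of $f(G_b)$ and $f(G_{b'})$ have inner product $(a_{b\cap b'})_2/[2(a_b+1)(a_{b'}+1)]$. Summing over $b,b'$ with signs and adding the linear part gives
\begin{equation}\label{two}
 V_\vt\ge\sum_ca_c\ell_c^2+\frac12\sum_c\frac{a_c}{a_c+1}\big[(1-\alpha_c)(1-\beta_c)+\alpha_c\beta_c\big]-\frac N{2(N+1)}.
\end{equation}

\topic{Effective size of a table}
Call a block {\em occupied} if $n_b\ge1$. Call a line {\em busy} if it contains at least two occupied cells. An occupied cell is {\em inner} if both its lines are busy, and {\em isolated} if neither is. Let
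\[
 D:=1+\#\{\mbox{busy lines}\}+\#\{\mbox{inner cells}\}+\#\{\mbox{isolated cells}\}.
\]
The remaining occupied cells are not counted. There may be arbitrarily many of them even when $V$ is bounded.

\begin{lemma}[Variance bounds]\label{lemVar}
For every table, every cell $c$ and all $\vt,\vt'$:

{\rm(i)} $V\ge1/C$.

{\rm(ii)} $|\mu_\vt-\mu_{\vt'}|\le C\log(N+2)/N$ and $|\lambda_c-\mu_\vt|\le C\sqrt V$.

{\rm(iii)} $D\le CV$.
\end{lemma}

\topic{Proof}
(i) Let $\vt$ be uniform on a $2\times2$ subtable, and let $c$ be its cell with least $a_c$. Then $a_c\ge s/4$. Consider the four products of degree two that pair $c$ with itself, its row neighbor, its column neighbor, and the opposite cell. Their coefficients, taken with signs $+,-,-,+$, add up to $1/(a_c+1)$. Each product has squared norm at least $a_c^2/2$. So $V\ge a_c^2/(32(a_c+1)^2)$.

(ii) By (\ref{lag}), $N\mu_\vt=\sum_b\eps_ba_b\psi(a_b+1)$. The derivative of $a\psi(a+1)$ is at most $C\log(N+2)$ in modulus on $[0,N]$. Changing $\vt$ moves the $a_b$ by at most $6s$ in total. This gives the first claim. For the second, (\ref{one}) at $t_c=1$ gives $|\ell_c|\le\sqrt{V/s}$. Now use $|\psi(a_b+1)-\log m_b|\le C$, the first claim, and (i).

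(iii) Fix any $\vt$. For occupied cells let $q_c:=\ell_c^2+(1-\alpha_c)(1-\beta_c)+\alpha_c\beta_c$. By (\ref{two}) and (i), $\sum q_c\le4V+2\le CV$.

An isolated cell has $\alpha_c,\beta_c\ge2/(2+s)$, so $q_c\ge1/C$. In each busy line, mark an occupied cell with largest $a_c$. An occupied cell that is unmarked in its busy row has $\alpha_c\le(a_c+1)/(2a_c+1)\le\frac23$, and likewise for columns. So an inner cell unmarked in both lines has $q_c\ge\frac19$. The other inner cells are no more numerous than the busy lines.

By symmetry, it remains to show that the $q_c$ in a busy row add up to at least $1/C$. The row has an occupied cell $c'$ with $\alpha_{c'}\le\frac23$. We are done if $\beta_{c'}\le\frac12$, or if some occupied cell of the row has $|\ell_c|\ge1$. Suppose neither holds. Since $0\le\log(a+1)-\psi(a+1)\le1$, the difference $\ell_c-\ell_{c'}$ is within 2 of $\log(\beta_c/\beta_{c'})$. Hence $\beta_c\ge e^{-4}/2$ for all occupied cells of the row. Their $\alpha_c$ add up to at least $1/(1+s)$, so $\sum\alpha_c\beta_c\ge1/C$. \qed

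\section{Conservative Intervals of the Right Order}\label{secTail}

From now on $L\ge2$. A statement holds {\em whp} if it fails with probability at most $Ce^{-L}$.

\topic{Separating data and prior}
Write $G=x+y$, with independent $x_c\sim\Ga(n_c)$ and $y_c\sim\Ga(st_c)$. The part $x$ generates Rubin's Bayesian bootstrap \cite{Rub81}, and corresponds to the expansion point $\vt=0$ of \cite{Hut03}. For occupied blocks put
\[
 \phi_b:=\phi(x_b,n_b),\qquad\chi_b:=\phi(n_b,x_b).
\]
Both are subadditive over disjoint blocks, by the log-sum inequality. We have $Y=U+Q+R$, where
\[
 U:=\sum_{c\ \rm occ.}([\log n]_c-\mu_\vt)x_c,\qquad
 Q:=\sum_{b\ \rm occ.}\eps_b\phi_b,\qquad
 R:=\Phi(x+y)-\Phi(x)-\mu_\vt y_o.
\]
An occupied line that is not busy has the same $\phi_b$ as its occupied cell. Cancelling these terms leaves
\begin{equation}\label{cancel}
 Q=\sum_{\rm inner}\phi_c-\sum_{\rm isolated}\phi_c-\sum_{\rm busy\ rows}\phi_i-\sum_{\rm busy\ columns}\phi_j+\phi_o ,
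\end{equation}
with $Q=0$ if $n=0$. Each of the five parts is a sum of at most $D$ independent variables.

\topic{Elementary bounds}
For an occupied block and $0\le\tau<1$,
\begin{equation}\label{elem}
 Ee^{\tau\chi_b}\le\frac1{1-\tau},\qquad x_b\le2n_b+2\chi_b,\qquad
 \phi_b\le\chi_b\Big(1+\log^+\frac{x_b}{n_b}\Big).
\end{equation}
For the first bound, the Gamma integral gives $(1-\tau)Ee^{\tau\chi_b}=g((1-\tau)n_b)/g(n_b)$ with $g(a)=\Gamma(a+1)e^aa^{-a}$. This $g$ is increasing because $\psi(a+1)>\log a$. The second bound follows from $\log u\le u/2$. With $z=\log(x_b/n_b)$, the third reduces to $\tanh\frac z2\ge\frac z2$ for $z\le0$, and to $e^z\ge1+z+\frac12z^2$ for $z\ge0$. Together they imply $E[(1+\phi_b^2)e^{\chi_b/2}]\le C$.

\begin{lemma}[Data part]\label{lemData}
Consider at most $D$ disjoint occupied blocks, and fix $B\ge1$. Whp,
\[
 \max_b\frac{x_b}{n_b}\le e^B\quad\mbox{implies}\quad\Big|\sum_b(\phi_b-E\phi_b)\Big|\le CL(B+\sqrt D).
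\]
Moreover, whp $\max_bx_b/n_b\le2+4L+4\log D$.
\end{lemma}

\topic{Proof}
We truncate and use Bernstein's method. Let $B':=B+\sqrt D+2$ and $\tilde\phi_b:=\phi_b1\{x_b\le e^{B'}n_b\}$, so that $\tilde\phi_b\le(1+B')\chi_b$. For $\tau=\pm1/(2+2B')$,
\[
 e^{\tau\tilde\phi_b}\le1+\tau\tilde\phi_b+\tau^2\phi_b^2e^{\chi_b/2}.
\]
Hence $E\exp(\tau\sum(\tilde\phi_b-E\tilde\phi_b))\le e^{CD\tau^2}\le C$, and whp the truncated sum deviates from its mean by at most $L/|\tau|$. If $x_b>e^{B'}n_b$, then $\chi_b>e^{B'}/2-1\ge2\log D$. So $E[\phi_b-\tilde\phi_b]\le E[\phi_be^{\chi_b/2}]/D\le C/D$. This proves the first claim. The second follows from (\ref{elem}), since $P[\chi_b>2L+2\log D]\le2e^{-L}/D$. \qed

The prior part may be spread over arbitrarily many cells. It can be handled without a union bound because its total shape is $s$.

\begin{lemma}[Prior part]\label{lemPrior}
Let $\xi_b:=\log(1+y_b/m_b)$ and $R':=\sum_cy_c[\xi]_c$. Whp, $y_o\le CL$ and $|R-R'|\le CL\sqrt V$.
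\end{lemma}

\topic{Proof}
The first claim holds since $y_o\sim\Ga(s)$. The difference $f(x+y)-f(x)-y\log(x+y)$ lies in $[0,y]$. Therefore
\[
 |R-R'|\le y_o\big(\max_c|\lambda_c-\mu_\vt|+2\big)+\sum_bT_b,\qquad
 T_b:=y_b\Big|\log\frac{x_b+y_b}{m_b+y_b}\Big|,
\]
where $T_b=0$ if $y_b=0$. By Lemma \ref{lemVar}, it suffices to show that $\sum_bT_b\le CL$ whp.

Fix a block, drop its index, and put $W:=(x-2m)_++m1\{x<m/4\}$. We claim that
\[
 T\le2y+\min\{1,\sqrt y\}\,W.
\]
For $x\ge m$, use $T\le y(x-m)/(m+y)$. For $m/4\le x<m$, use $T\le y\log4$. For $x<m/4$, use $T\le y\log(1+m/y)\le\min\{m,\sqrt{my}\}$.

If the block is empty, then $W=1$. If it is occupied, then $W\le11\chi$. This follows from (\ref{elem}) and the fact that $x<m/4\le n_b/2$ implies $\chi\ge n_b(\log2-\frac12)\ge m/11$. Using $e^u\le1+ue^u$ and the independence of $x$ and $y$,
\[
 Ee^{T/22}\le1+E[(2y+\sqrt y)e^{y/11}]\;E[(1+W)e^{W/22}]\le1+Ct_b .
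\]
The last step uses $E[y^pe^{y/11}]=(\frac{11}{10})^{st_b+p}\,\Gamma(st_b+p)/\Gamma(st_b)\le Ct_b$ for $p=\frac12$ and $p=1$. Blocks of the same kind are independent, and their $t_b$ add up to 1. So each of the four kinds satisfies $E\exp(\sum T_b/22)\le C$, and Markov's inequality finishes the proof. \qed

\begin{lemma}[Tail bound up to a constant factor]\label{lemCrude}
For every table and every $\vt$, whp
\begin{equation}\label{master}
 |Y|\le|Q-EQ|+|R'|+CL\sqrt V\le CL(\log L+\sqrt V).
\end{equation}
Moreover, $\up\mu-\low\mu\le C\up\sigma$.
\end{lemma}

\topic{Proof}
Apply Lemma \ref{lemData} with $e^B=2+4L+4\log D$ to the five parts of (\ref{cancel}). Also $|R'|\le2y_o\log(1+y_o)$. By Lemmas \ref{lemVar} and \ref{lemPrior}, whp
\[
 |Q-EQ|+|R'|+|R|\le CL(\log L+\sqrt V).
\]
This holds for all $L\ge2$, so integration gives $\|Q-EQ\|_2+\|R\|_2\le C\sqrt V$. Since $U=Y-Q-R$, the standard deviation $\omega$ of $U$ is at most $C\sqrt V$.

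Now $U-EU$ is a linear combination of independent centered unit exponentials, with a coefficient vector of Euclidean length $\omega$. If $\omega>0$, it follows that $E\exp(\pm(U-EU)/(2\omega))\le e^{1/4}$. Thus whp $|U-EU|\le CL\sqrt V$. The identity $Y=(U-EU)+(Q-EQ)+(R-ER)$ gives (\ref{master}).

Finally, $E\Phi(x)-n\mu_\vt=-ER$, and $E\Phi(x)$ does not depend on $\vt$. So $n(\up\mu-\low\mu)\le C\sqrt V$. Lemma \ref{lemVar} lets us replace $n$ by $N+1$, which proves the last claim. \qed

\section{The Sharp Constant}\label{secSharp}

By (\ref{master}), the term $L\log L$ matters only when $V$ is bounded. We show that in this case its coefficient is at most 1. We also show that it arises only in tables that have both a small row and a small column, and that these tables have variance at least about $v(s)$.

\begin{theorem}[Uniform tail bound]\label{thUp}
For every $s>0$ there is a $C$ such that for all tables, all $\vt\in\Delta$ and all $L\ge2$,
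\[
 P_\vt\Big[\,|\I-\mu_\vt|>\Big(\frac{L\log L}{\sqrt{v(s)}}+CL\Big)\up\sigma\Big]\le e^{-L}.
\]
\end{theorem}

\topic{Proof}
It suffices to show that whp, on $\Ev$,
\begin{equation}\label{goal}
 |Y|/\sqrt V\le L\log L/\sqrt{v(s)}+CL .
\end{equation}
We can then apply (\ref{transfer}) and increase $L$ by a constant. By (\ref{master}), there is a $K=K(s)$ such that (\ref{goal}) holds when $V>K$. So assume $V\le K$, and absorb $K$ into the constants. Then $D\le C$ and $|EQ|\le C$, so whp
\begin{equation}\label{red}
 |Y|\le|Q|+|R'|+CL .
\end{equation}

{\em Step 1: The table is close to rank one.}
Delete the empty lines. Merge all non-busy columns whose occupied cell lies in the same row, and do the same with rows and columns exchanged. Add up $n$ and $x$ accordingly. The {\em merged table} has at most $D$ occupied cells. Merging changes neither $Q$ nor the values $[\log n]_c$ at occupied cells.

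If $n\ge1$, some merged cell has $n_c\ge n/D$, and so $[\log n]_c\le\log(n/n_c)\le\log D$. For occupied cells of the original table, $|[\log n]_c-\lambda_c|\le\log4$. Lemma \ref{lemVar}(ii) now gives $0\le\mu_\vt\le C$, and then
\begin{equation}\label{rank}
 |\lambda_c|\le C\quad\mbox{for all cells of the original table.}
\end{equation}
This is trivial if $n=0$. Below we evaluate $Q$ on the merged table, and everything else on the original one.

Let $\Sigma$ be the sum of $\chi_c$ over the occupied merged cells. By (\ref{elem}), $Ee^{\tau(\Sigma+y_o)}\le(1-\tau)^{-D-s}$. Taking $\tau=1-1/L$ shows that whp
\begin{equation}\label{budget}
 \Sigma+y_o\le L+C\log L .
\end{equation}
We work on the intersection of (\ref{red}), (\ref{budget}) and $\Ev$. There $y_o\le Cm_o$.

{\em Step 2: $|Y|\le L\log L+CL$.}
By subadditivity, both $\sum_i\phi_i$ and $\sum_j\phi_j$ lie between $\phi_o\ge0$ and $\sum_c\phi_c$. With (\ref{elem}), this gives
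\[
 |Q|\le\sum_c\phi_c\le\Sigma\,(1+\log(2+2\Sigma))\le\Sigma\,(\log L+C).
\]
Next, $0\le\xi_c+\xi_o\le\log(1+y_o)+C$. By (\ref{rank}), $y_o/(m_im_j)\le Ce^{\lambda_c}\le C$. Hence
\[
 0\le\xi_i+\xi_j\le\log\Big(1+2y_o+\frac{y_o^2}{m_im_j}\Big)\le\log(1+Cy_o).
\]
Thus $|R'|\le y_o(\log L+C)$. Adding the two bounds and using (\ref{budget}) proves the claim.

{\em Step 3: A bound in terms of the margins.}
Define
\[
 \eta:=\max\{\min_im_i,\ \min_jm_j\}/m_o\le1,\qquad\Lambda:=1+\log(1/\eta).
\]
We claim that $|Y|\le CL\Lambda$. By transposing, assume that $m_i\ge\eta m_o$ for all rows, with equality for one of them. By (\ref{rank}), $m_j/m_c=e^{-\lambda_c}m_o/m_i\le C/\eta$ for all cells.

Write $Q=\sum_j(\sum_i\phi_{ij}-\phi_j)-(\sum_i\phi_i-\phi_o)$. There are at most $D+1$ brackets. In each, a block $*$ is split into occupied parts $b$ with $n_*/n_b\le C/\eta$; merging does not increase these ratios. The bracket equals
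\[
 Q_*=\sum_b\phi_b-\phi_*=\sum_bx_b\log\frac{x_bn_*}{n_bx_*}\ge0 .
\]
If $n_*\le L$, then $x_*\le2L+2\Sigma\le CL$, and $Q_*\le x_*\log(C/\eta)$. If $n_*>L$, then $x_b/n_b\le2+2\Sigma/n_b\le C/\eta$, and $Q_*\le\sum_b\phi_b\le\Sigma\,(1+\log(C/\eta))$. Hence $|Q|\le CL\Lambda$.

If some row is empty, then $m_o=1/\eta$. So $y_o\le C/\eta$ and all $\xi_b\le C\Lambda$, which gives $|R'|\le CL\Lambda$. If no row is empty, then $n_i\ge\eta m_o/2$ for all rows, so $d_1\le2/\eta$. For a part $b$ of a block $*$ with $y_b>0$,
\[
 \log(y_b/y_*)\le\xi_b-\xi_*\le\log(m_*/m_b).
\]
The entropy of $d_1$ outcomes is at most $\log d_1$. So $|\sum_by_b(\xi_b-\xi_*)|\le Cy_*\Lambda$ for a column split into cells, and for the table split into rows. Summing as for $Q$ gives $|R'|\le Cy_o\Lambda\le CL\Lambda$.

{\em Step 4: $\sqrt V\ge\sqrt{v(s)}-C\eta$.}
Let $c=(i,j)$ lie in a smallest row and a smallest column, so that $m_i,m_j\le\eta m_o$. By (\ref{rank}),
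\[
 m_c/m_i\le C\eta,\qquad m_c/m_j\le C\eta,\qquad m_c/m_o\le C\eta^2 .
\]
Hence $\alpha_c,\beta_c\le C\eta$ for all $\vt$. Put
\[
 z_\vt:=\psi(a_c+1)-\ell_c=\psi(a_i+1)+\psi(a_j+1)-\psi(N+1)+\mu_\vt,
\]
and let $z$ be any one of its values. By Lemma \ref{lemVar}(ii),
\[
 \sqrt{a_c}\,|z_\vt-z|\le C\sqrt{m_c}\Big(\frac1{m_i}+\frac1{m_j}+\frac1{\sqrt{m_o}}\Big)\le C\eta .
\]
Now (\ref{one}), the bound $w\le\frac12$, and the triangle inequality in the plane give
\[
 \sqrt{V_\vt}\ge\big(w(a_c)+a_c(\psi(a_c+1)-z)^2\big)^{1/2}-C\eta .
\]
As $\vt$ ranges over $\Delta$, $a_c$ ranges over $[n_c,n_c+s]$. So $\sqrt V\ge\sqrt{v_{n_c,z}}-C\eta$, which proves the claim.

{\em Step 5: Conclusion.}
Since $V\ge1/C$ and $v(s)>0$, Step 4 gives $1/\sqrt V\le1/\sqrt{v(s)}+C\eta$. We bound $|Y|/\sqrt{v(s)}$ by Step 2 and $\eta|Y|$ by Step 3. As $\eta\Lambda\le1$, this yields (\ref{goal}). \qed

\begin{theorem}[Optimal multiplier]\label{thMain}
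For every fixed $s>0$, as $\delta\to0$,
\[
 \kappa_\I(\delta)=(1+o(1))\,\frac{L\log L}{\sqrt{v(s)}},\qquad L=\log\frac1\delta .
\]
For $s=1$, more precisely, $\kappa_\I(\delta)=L\log L/\sqrt{2\zeta(2)-3}+O(L)$. The same holds if $J_\kappa$ is replaced by the smaller interval $\bigcup_\vt[\mu_\vt-\kappa\sigma_\vt,\mu_\vt+\kappa\sigma_\vt]$.
\end{theorem}

\topic{Proof}
Theorem \ref{thUp} gives the upper bound, since $\mu_\vt\in[\low\mu,\up\mu]$. Theorem \ref{thLow} gives the lower bound, after taking the infimum over $k$ and $z$. For $s=1$ this infimum is attained, by Lemma \ref{lemv}. The union is an interval because $\mu_\vt$ is continuous. Since $\up\mu-\low\mu\le C\up\sigma$ by Lemma \ref{lemCrude}, it lies between $J_{\kappa-C}$ and $J_\kappa$. \qed

\section{Robust Credible Intervals for Entropy}\label{secEnt}

Define $\kappa_\Ent(\delta)$ in the same way for the entropy $\Ent=-\sum_c\pi_c\log\pi_c$, over all vectors of integer counts with at least two cells. Here a rare cell always produces a large variance, and the factor $\log L$ disappears.

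\begin{theorem}[Multiplier for the entropy]
For every fixed $s>0$, as $\delta\to0$,
\[
 (\sqrt2-o(1))L\le\kappa_\Ent(\delta)\le CL .
\]
\end{theorem}

\topic{Proof}
The blocks are now the cells, with sign $-1$, and $o$, with sign $+1$. Thus $[g]_c=g_o-g_c$ and $\lambda_c=\log(m_o/m_c)$. Let $D$ be one plus the number of occupied cells. With $h(a):=a/(a+1)$, inequality (\ref{two}) becomes
\[
 V_\vt\ge\sum_ca_c\ell_c^2+\frac12\Big[\sum_ch(a_c)-h(N)\Big].
\]
For $t_1=t_2=\frac12$, concavity of $h$ bounds the bracket below by $2h(s/2)-h(s)>0$. So $V\ge1/C$ and $D\le CV$. Part (ii) of Lemma \ref{lemVar} follows as before. The proofs in Section \ref{secTail} therefore apply, with $Q=\phi_o-\sum_c\phi_c$ in place of (\ref{cancel}).

The largest cell has $\lambda_c\le\log D$. By part (ii), all cells then satisfy $\lambda_c\le C\sqrt V$. On $\Ev$, each $x_b/n_b$ with $b$ occupied, and each $1+y_b/m_b$, is at most $Cm_o/m_b\le e^{C\sqrt V}$. Lemma \ref{lemData} with $B=C\sqrt V$ now gives $|Q-EQ|+|R'|\le CL\sqrt V$ whp on $\Ev$. The upper bound follows from (\ref{master}) and (\ref{transfer}).

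For the lower bound, take two cells with $n_1=n_2\to\infty$. Then
\[
 G_o(\log2-\Ent)=\phi(G_1,n_1)+\phi(G_2,n_2)-\phi(G_o,n).
\]
As in Lemma \ref{lemLim}, $N(\log2-\Ent)$ converges to $\frac12Z^2$ with $Z$ standard normal. The convergence holds in law and with two moments, uniformly in $\vt$. The limit has variance $\frac12$ and upper $\delta$-quantile $(1+o(1))L$. \qed

\section{Conclusions}\label{secConc}

The mean-and-variance intervals of \cite{Hut03} can be made conservative for mutual information, simultaneously for all tables, with a multiplier that depends only on $s$ and $\delta$. We found the exact leading term of the least such multiplier as $\delta\to0$. It is determined by $2\times2$ tables with one rare cell. The guarantee persists if $[\low\mu,\up\mu]$ is replaced by a conservative enclosure, such as those of \cite{Hut03}, and $\up\sigma$ by any upper bound. It does not persist if $\up\sigma$ is replaced by the standard deviation at a prior fixed in advance.

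Our constants $C$ are not optimized, so the theorems do not supply a numerical multiplier at conventional levels such as 95\%. They describe the regime of small $\delta$, which arises when many dependencies are assessed at once. We have not addressed the computation of $\up\sigma$, and for the entropy we determined only the order of the multiplier, not its constant.

\end{document}
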